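# Finite Sample Stability of Maximum Volume Clustering: Counterexamples and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem on soft-label *maximum volume clustering* (MVC), the Equivalent Minima Theorem of Niu, Dai, Shang and Sugiyama (2013), states that all minima of the clustering objective induce one partition under two genericity conditions. In this paper, we show that this theorem is false, so it has no proof at full strength, simple or otherwise. When the regularization is weak, every partition is induced by a local minimum. The statement also fails for global minima, as a $4\times4$ integer matrix shows. We then give elementary proofs of two corrected versions under additional hypotheses. The other two principal results of that paper, the Twin Minimum Theorem and the clustering error bound, are proved at full strength in a few lines each. Our proof of the error bound also shows that it is vacuous.

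**Keywords:** discriminative clustering, large volume principle, finite sample stability, counterexample, clustering error bound

## 1. Introduction

The *large volume principle* prefers labelings that occupy a large part of a hypothesis space. El-Yaniv et al. (2008) turned it into a method for transductive classification, and Niu et al. (2013) carried it over to clustering under the name *maximum volume clustering* (MVC). We cite the statements of the latter paper with the prefix N.

The soft-label version of MVC is non-convex, so its answer may depend on which local minimum is found. Niu et al. address this with two main theorems. The *Twin Minimum Theorem* (Theorem N12) says that a symmetry of the data produces equally good minima with different partitions. The *Equivalent Minima Theorem* (Theorem N13) says that, for generic data, all local minima give the same partition. The second is the central one, since it supports the claim that the problem behaves like a convex one.

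A simpler proof of Theorem N13 cannot be given, because the theorem is false:

- For local minima, it fails for *every* input matrix once the regularization parameter is below an explicit threshold.
- For global minima, it fails on four samples. The same example refutes Corollary N14.

We prove two replacements, each of which needs hypotheses that the original does not have:

- For generic data and all but finitely many values of the regularization parameter, the global minimum is unique up to sign.
- Under a spectral gap condition, all local minima give the same partition.

We also give short proofs of Theorem N12 and of the clustering error bound (Theorem N19), both in stronger forms. None of our proofs uses a result of Niu et al. (2013).

Section 2 recalls the optimization problem. Sections 3 and 4 treat stability and the error bound, Section 5 discusses related works, and Section 6 concludes. The proofs are in the appendices.

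## 2. Soft-Label Maximum Volume Clustering

Let $X_n$ be a set of $n\ge2$ samples, described by a symmetric positive-definite matrix $Q\in\mathbb R^{n\times n}$. Denote the eigenvalues of $Q$ by $\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors by $v_1,\dots,v_n$. For a regularization parameter $\gamma>0$, soft-label MVC is the problem

$$\min_{h\in\mathbb R^n}\ f(h):=-2\|h\|_1+\gamma\,h^\top Qh\qquad\text{s.t. }\|h\|_2=1. \tag{1}$$

This is optimization (4) of Niu et al. (2013), the subject of Theorems N12 and N13. A vector $h$ partitions the samples according to $\operatorname{sign}(h)$. Local and global minima always refer to (1). A *sign vector* is an element of $\{-1,+1\}^n$, and $e_1,\dots,e_n$ is the standard basis.

## 3. Finite Sample Stability

In this section, we first fix the terminology and then state the counterexamples and the positive results.

### 3.1 Definitions

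The first two definitions are due to Niu et al. (2013).

**Definition 1** *The Hamming clustering distance is*
$$d_{\mathcal H}(h,h'):=\tfrac12\min_{\sigma=\pm1}\|\operatorname{sign}(h)-\sigma\operatorname{sign}(h')\|_1 .$$
*Two vectors are equivalent if this distance is zero.*

**Definition 2** *The set $X_n$ is anisotropic if $\lambda_1<\dots<\lambda_n$. It is SI-asymmetric if*
$$\sum_{i\in\mathcal K,\ j\notin\mathcal K}y_iy_jQ_{i,j}\ne0$$
*for every sign vector $y$ and every nonempty $\mathcal K\subsetneq\{1,\dots,n\}$.*

Let $y'$ be obtained from $y$ by flipping the signs outside $\mathcal K$. The sum above equals $(y^\top Qy-y'^\top Qy')/4$. Thus SI-asymmetry says exactly that

$$y^\top Qy\ne y'^\top Qy'\quad\text{for all sign vectors with }y'\ne\pm y. \tag{2}$$

**Definition 3 (Regularity)** *A local minimum $h$ is regular if $(\gamma Q-\eta I_n)h=\operatorname{sign}(h)$ for some $\eta<\gamma\lambda_1$.*

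Niu et al. impose this inequality on the multiplier $\eta$ in both their algorithm and their proofs. We assume it only where stated.

### 3.2 Theoretical Results

We begin with the first-order conditions. The proofs for this subsection are in Appendix A.

**Lemma 4** *A local minimum $h$ has no zero component. With $y=\operatorname{sign}(h)$, there is $\eta\in\mathbb R$ such that*
$$(\gamma Q-\eta I_n)h=y,\qquad f(h)=\eta-y^\top h. \tag{3}$$

**Theorem 5 (Twin Minimum Theorem)** *Let $\phi$ be a permutation with $Q_{\phi(i),\phi(j)}=Q_{i,j}$ for all $i,j$, and let $h$ be a local (global) minimum. Then $h'=(h_{\phi(1)},\dots,h_{\phi(n)})^\top$ is a local (global) minimum with $f(h')=f(h)$. Moreover, $d_{\mathcal H}(h,h')\ge1$ if and only if $h_ih_{\phi(i)}<0$ for some, but not all, $i$.*

This contains Theorem N12, which further assumes that $n>2$, that $\phi$ is an involution, and that $h$ has no zero component. The function $G$ used there is $f$ minus a constant on the sphere.

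Now consider Theorem N13. It asserts that *all minima of (1) are equivalent whenever $X_n$ is SI-asymmetric and anisotropic*. Corollary N14 asserts the same with anisotropy replaced by a constant diagonal of $Q$. The accompanying text interprets minima as local minima.

**Theorem 6 (Many Minima Theorem)** *Let $r=\max_i\big(\sum_{j\ne i}Q_{i,j}^2\big)^{1/2}$. If $\gamma r<1$, then every sign vector is the sign of a local minimum. In particular, there are $2^{n-1}$ pairwise inequivalent local minima.*

**Remark 7** The default choice in the experiments of Niu et al. is $\gamma=10^{-2}$ and $Q=L_{\rm sym}+I_n/n$, where $L_{\rm sym}$ is a normalized graph Laplacian. For nonnegative similarities, $r\le\|I_n-L_{\rm sym}\|_2=1$, so Theorem 6 applies to (1) with these parameters.

Their algorithm adds a balance constraint $|h^\top\mathbf 1_n|\le b$ with $b>0$, which is not part of Theorem N13. Adding it would not save the theorem. The minimum with sign $y$ constructed in Appendix A.3 satisfies $f(h)\le f(y/\sqrt n)$, and hence
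$$\sqrt n\,\|h-y/\sqrt n\|_2^2=2\sqrt n-2y^\top h\le\gamma(\lambda_n-\lambda_1).$$
For small $\gamma$, this minimum is therefore feasible whenever $y^\top\mathbf 1_n=0$.

One might hope to save Theorem N13 by restricting it to global minima, to regular minima, or to minima that share a multiplier. A single example excludes all of these readings.

**Theorem 8 (Inequivalent Minima Theorem)** *Let*
$$Q=\begin{pmatrix}16&1&8&-1\\1&16&11&7\\8&11&16&5\\-1&7&5&16\end{pmatrix},\qquad\gamma=\frac{\sqrt{4607}}{114}.$$
*Then $Q$ is positive definite with constant diagonal, and $X_4$ is SI-asymmetric and anisotropic. The global minima are exactly $\pm h_+$ and $\pm h_-$, where*
$$h_+=\frac{(30,35,-49,9)^\top}{\sqrt{4607}},\qquad h_-=\frac{(27,41,-46,-9)^\top}{\sqrt{4607}}.$$
*All four are regular with $\eta=0$, and $d_{\mathcal H}(h_+,h_-)=1$.*

Since $f$ depends only on $\gamma Q$, rescaling $Q$ gives a counterexample for any prescribed $\gamma$.

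**Remark 9** The published proof breaks in Step 2 of its Appendix A.5. The coordinates $\beta_i=v_i^\top\operatorname{sign}(h)$ of a regular minimum satisfy
$$\sum_i\beta_i^2=n,\qquad\sum_i\frac{\beta_i^2}{(\gamma\lambda_i-\eta)^2}=1,$$
and that step concludes that every $\beta_i^2$ is determined. However, these are only two linear equations in $n$ unknowns. In Theorem 8, both minima satisfy them with $\eta=0$, yet $\sum_i\lambda_i\beta_i^2$ is $30$ for one and $26$ for the other. Step 3 of that proof also assumes, without justification, that different minima share $\eta$.

We turn to what is true. First, SI-asymmetry does prevent ties between regular minima, except at finitely many values of $\gamma$. Anisotropy is not needed.

**Theorem 10 (Unique Minimum Theorem)** *Let $X_n$ be SI-asymmetric. There is a set $\Gamma$ of fewer than $n4^{n-1}$ numbers, depending only on $Q$, such that the following hold for all positive $\gamma\notin\Gamma$.*

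1. *Two regular local minima with the same objective value are equal up to sign.*
2. *If no sign vector is orthogonal to the eigenspace of $\lambda_1$, then the global minimum is unique up to sign.*

Theorem 8 shows that the exceptional set cannot be removed from this theorem. Second, the full conclusion of Theorem N13 holds under a lower bound on $\gamma$. Some lower bound is necessary by Theorem 6.

**Theorem 11 (Spectral Gap Theorem)** *Let $m=\min_i|[v_1]_i|$. If*
$$\gamma\,(\lambda_2-\lambda_1)\,m>\sqrt{2n},$$
*then every local minimum has sign $\pm\operatorname{sign}(v_1)$. In particular, all local minima are equivalent.*

## 4. Clustering Error Bound

In this section, we prove Theorem N19 without Rademacher complexity.

Let $y^*$ be a sign vector representing the true partition. Put $\ell(z)=\min(1,\max(0,1-z))$ and $c_0=\sqrt{32(1+\ln4)/3}>5$. For $\mathcal L\subset\{1,\dots,n\}$ of size $n'\ge1$, define
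$$B(h,\mathcal L):=\frac n{n'}\min_{\sigma=\pm1}\sum_{i\in\mathcal L}\ell(\sigma h_iy_i^*)+\frac{c_0n}{\sqrt{n'}}.$$

Theorem N19 concerns the outputs $h$ of soft-label MVC, which its proof takes to be unit vectors. It states that, with probability at least $1-\delta$ over a uniformly random $\mathcal L$, the distance $d_{\mathcal H}(h,y^*)$ is at most $B(h,\mathcal L)$ plus two nonnegative terms. One of these is a confidence term and the other is a complexity term. Neither is needed, and neither is the randomness.

**Theorem 12** *For every $\mathcal L$ and every $h$ with $\|h\|_2\le c_0$,*
$$d_{\mathcal H}(h,y^*)\le n/2<n\le B(h,\mathcal L).$$

The proof is in Appendix B. Thus Theorem N19 is true, but its right-hand side is always at least twice the largest possible error.

**Remark 13** An informative bound follows from Hoeffding (1963). The mean of $n'$ draws without replacement from a population in $[0,1]$ differs from the population mean by more than $t$ with probability at most $2e^{-2n't^2}$.

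Suppose that $h$ has no zero component and is chosen independently of $\mathcal L$. Let $\hat p$ be the fraction of $i\in\mathcal L$ with $h_iy_i^*<0$. Since $p\mapsto\min(p,1-p)$ is 1-Lipschitz, with probability at least $1-\delta$,
$$\frac{d_{\mathcal H}(h,y^*)}{n}\le\min(\hat p,1-\hat p)+\sqrt{\frac{\ln(2/\delta)}{2n'}}.$$

## 5. Related Works

In this section, we compare our results with earlier ones and identify the ideas we borrow.

### 5.1 Maximum Volume Clustering

The model and its stability and error analyses come from Niu et al. (2011, 2013). We are not aware of an earlier counterexample to Theorem N13, or of independent proofs of Theorems N12 and N19.

The stationarity equation in (3) is theirs, although they assume rather than prove that minima have no zero components. The permuted vector in Theorem 5 is also theirs. Our simplification there is modest: we omit their gradient and Hessian argument, and with it the need for regularity. Their proof of Theorem N19 uses the transductive Rademacher bounds of El-Yaniv and Pechyony (2009), whereas ours uses only the Cauchy–Schwarz inequality.

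### 5.2 Quadratic Optimization on a Sphere

For a fixed sign vector, the objective of (1) is quadratic, and its minimization on a sphere is classical (Forsythe and Golub, 1965; Moré and Sorensen, 1983; Martínez, 1994). El-Yaniv et al. (2008) and Niu et al. (2014) solve problems of this kind for volume regularization. The latter also obtain almost sure uniqueness of the global solution. In both papers the label vector is given, so different partitions do not compete as they do in (1).

Our proof of Theorem 10 borrows the secular equation and the dual function from this theory. The hypothesis of its second part excludes the so-called *hard case*, by a standard reflection argument. What we add is the comparison of different sign vectors through (2). Generic uniqueness of global minima is a familiar phenomenon (see, e.g., Cox, 2018). Theorem 11 is an angle estimate in the spirit of Davis and Kahan (1970), which we prove directly.

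## 6. Conclusions

The Equivalent Minima Theorem is false for both local and global minima. For generic data, the global minimum is unique up to sign outside a finite set of regularization parameters. Local minima agree under a spectral gap condition, whereas under weak regularization they realize every partition. The Twin Minimum Theorem and the clustering error bound are true and have very short proofs.

These results do not contradict the reported experimental performance of MVC. They show that this performance cannot be attributed to the equivalence of all local minima of (1). An analysis of the spectral initialization used by the algorithm is a natural next step.

## Appendix A. Proofs of Theoretical Results in Section 3.2

### A.1 Proof of Lemma 4

Let $h$ be a unit vector with $h_i=0$, and let $\sigma=\pm1$. The vector $h\cos\theta+\sigma e_i\sin\theta$ has unit length, and as $\theta\downarrow0$,

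$$f(h\cos\theta+\sigma e_i\sin\theta)=f(h)+2\theta\big(\sigma\gamma[Qh]_i-1\big)+O(\theta^2). \tag{4}$$

Choosing $\sigma$ with $\sigma[Qh]_i\le0$ shows that $h$ is not a local minimum.

Near a local minimum with sign $y$, the objective therefore equals the smooth function $\gamma h^\top Qh-2y^\top h$. The Lagrange multiplier rule gives the first equation in (3). Multiplying it by $h^\top$ gives $\gamma h^\top Qh=\eta+y^\top h$, and the second follows. ∎

### A.2 Proof of Theorem 5

Permuting coordinates by $\phi$ is an isometry of the sphere that preserves $f$. It therefore preserves local and global minima. By Lemma 4, the products $h_ih_{\phi(i)}$ are nonzero. Finally, $\operatorname{sign}(h')=\pm\operatorname{sign}(h)$ exactly when these products all have the same sign. ∎

### A.3 Proof of Theorem 6

Fix a sign vector $y$, and let $h$ minimize $f$ over the compact set
$$S_y=\{h:\|h\|_2=1,\ y_ih_i\ge0\text{ for all }i\}.$$
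If $h_i=0$, then $|[Qh]_i|\le r$ by the Cauchy–Schwarz inequality. Equation (4) with $\sigma=y_i$ then gives a point of $S_y$ with a smaller value, a contradiction. Hence $y_ih_i>0$ for all $i$. So $S_y$ contains a neighborhood of $h$ in the sphere, and $h$ is a local minimum with sign $y$. ∎

### A.4 Proof of Theorem 8

We check the hypotheses in three steps and find the minima in the fourth.

*Step 1 (positive definiteness).* Direct multiplication gives:

| $k$ | $u_k^\top$ | $(Qu_k)^\top$ |
|---|---|---|
| 1 | $(3,4,-5,0)$ | $(12,12,-12,0)$ |
| 2 | $(1,-2,-1,6)$ | $(0,0,0,76)$ |
| 3 | $(1,-2,-1,0)$ | $(6,-42,-30,-20)$ |
| 4 | $(3,-1,2,0)$ | $(63,9,45,0)$ |

With $U=(u_1,u_2,u_3,u_4)$, we obtain $U^\top QU=\operatorname{diag}(144,456,120,270)$. Hence $U$ is invertible, $Q$ is positive definite, and

$$y^\top Q^{-1}y=\frac{(u_1^\top y)^2}{144}+\frac{(u_2^\top y)^2}{456}+\frac{(u_3^\top y)^2}{120}+\frac{(u_4^\top y)^2}{270}. \tag{5}$$

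*Step 2 (SI-asymmetry).* The values of $y^\top Qy$ for sign vectors with $y_1=1$ are:

| $(y_2,y_3)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $y_4=+1$ | 126 | 30 | 50 | 42 |
| $y_4=-1$ | 82 | 26 | 62 | 94 |

They are distinct, so (2) holds.

*Step 3 (anisotropy).* Put $a=(1,1,-1,0)^\top$. By Step 1, $Q^{-1}a=u_1/12$ and $Q^{-1}e_4=u_2/76$. Since $a^\top u_2=u_1^\top u_2=0$,
$$a^\top e_4=a^\top Q^{-1}e_4=a^\top Q^{-2}e_4=0.$$
Suppose that $Q$ has at most three distinct eigenvalues. Interpolation gives a polynomial $p$ of degree at most two with $p(1/\lambda_i)=\lambda_i$ for all $i$. Then $Q=p(Q^{-1})$, and so $a^\top Qe_4=0$. But $a^\top Qe_4=-1+7-5=1$.

*Step 4 (global minima).* Let $y_\pm=a\pm e_4$. By (5),
$$y_\pm^\top Q^{-1}y_\pm=1+\frac{36}{456}=\frac{41}{38}.$$
For a sign vector $y\notin\{\pm y_+,\pm y_-\}$, the numbers $|u_k^\top y|$ are at most $6,10,4,6$, respectively. Each term of (5) is then at most $1/4$, so $y^\top Q^{-1}y\le1$.

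Given any $h$, choose a sign vector $y$ with $y^\top h=\|h\|_1$, and put $z=Q^{-1}y/\gamma$. Completing the square gives
$$f(h)=\gamma(h-z)^\top Q(h-z)-\frac{y^\top Q^{-1}y}{\gamma}\ \ge\ -\frac{41}{38\gamma}.$$
Equality holds exactly when $y\in\{\pm y_+,\pm y_-\}$ and $h=z$. Now
$$\frac{Q^{-1}y_\pm}{\gamma}=\frac{19u_1\pm3u_2}{228\,\gamma}=h_\pm .$$
These vectors have signs $y_\pm$. They have unit length because
$$30^2+35^2+49^2+9^2=27^2+41^2+46^2+9^2=4607.$$
Hence $\pm h_+$ and $\pm h_-$ are precisely the global minima. The identity $\gamma Qh_\pm=y_\pm$ gives $\eta=0<\gamma\lambda_1$. Finally, $y_+$ and $y_-$ differ in exactly one of their four components, so $d_{\mathcal H}(h_+,h_-)=1$. ∎

### A.5 Proof of Theorem 10

We express the value of a regular minimum through its sign and $\gamma$, and then count ties with Rolle's theorem.

*Step 1.* For a sign vector $y$ and $\tau<\lambda_1$, let
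$$R_y(\tau):=y^\top(Q-\tau I_n)^{-1}y=\sum_{i=1}^n\frac{(v_i^\top y)^2}{\lambda_i-\tau}.$$
Since $R_y''>0$, the derivative $R_y'$ has a smooth, strictly increasing inverse $\tau_y$, defined on an open interval $J_y$. For $s\in J_y$, put
$$M_y(s):=s\,\tau_y(s)-R_y(\tau_y(s)).$$
The chain rule gives $M_y'=\tau_y$.

Let $h$ be a regular local minimum with sign $y$, and put $\tau=\eta/\gamma<\lambda_1$. By (3), $\gamma h=(Q-\tau I_n)^{-1}y$. Taking squared norms gives $\gamma^2=R_y'(\tau)$, that is, $\tau=\tau_y(\gamma^2)$. Thus $y$ and $\gamma$ determine $h$. The second equation in (3) becomes

$$\gamma f(h)=\gamma^2\tau-R_y(\tau)=M_y(\gamma^2). \tag{6}$$

*Step 2.* Let $y$ and $z$ be sign vectors with $z\ne\pm y$. As $\tau\to-\infty$,
$$R_y'(\tau)=n\tau^{-2}+2\,(y^\top Qy)\,\tau^{-3}+O(\tau^{-4}).$$
By (2), the rational function $R_y'-R_z'$ is therefore not identically zero. Over the denominator $\prod_i(\lambda_i-\tau)^2$, its numerator has degree at most $2n-2$. So it has at most $2n-2$ zeros below $\lambda_1$.

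If $M_y'(s)=M_z'(s)$, then $\tau_y(s)=\tau_z(s)$ is one of these zeros, and distinct values of $s$ give distinct zeros. By Rolle's theorem, $M_y-M_z$ has at most $2n-1$ zeros in the interval $J_y\cap J_z$.

Let $\Gamma$ consist of all $\gamma>0$ such that $\gamma^2$ is such a zero for some pair $y,z$. Since $M_{-y}=M_y$,
$$\#\Gamma\le(2n-1)\binom{2^{n-1}}2<n4^{n-1}.$$
For $\gamma\notin\Gamma$, Equation (6) shows that two regular local minima of equal value have equal or opposite signs. By Step 1 they are then equal or opposite. This proves part 1.

*Step 3.* Global minima exist by compactness, so for part 2 it suffices to show that they are regular. Let $h$ be one, with sign $y$. By hypothesis, there is a unit eigenvector $v$ for $\lambda_1$ with $v^\top y>0$. The reflection $\tilde h=h-2(v^\top h)v$ preserves both $\|h\|_2$ and $h^\top Qh$. The optimality of $h$ therefore gives
$$\|h\|_1\ge\|\tilde h\|_1\ge y^\top\tilde h=\|h\|_1-2(v^\top h)(v^\top y).$$
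Hence $v^\top h\ge0$. By (3), $(\gamma\lambda_1-\eta)\,v^\top h=v^\top y>0$, and so $\eta<\gamma\lambda_1$. ∎

### A.6 Proof of Theorem 11

Let $h$ be a local minimum. Replacing $h$ by $-h$ if necessary, write $h=c(\theta_0)$, where
$$c(\theta)=v_1\cos\theta+w\sin\theta,\qquad w\perp v_1,\quad\|w\|_2=1,\quad0\le\theta_0\le\pi/2 .$$
Put $y=\operatorname{sign}(h)$ and $D=\gamma(w^\top Qw-\lambda_1)$. Since $m\le1/\sqrt n$ and $n\ge2$,
$$D\ge\gamma(\lambda_2-\lambda_1)>\sqrt{2n}/m\ge2\sqrt n .$$
By Lemma 4, for $\theta$ near $\theta_0$,
$$f(c(\theta))=\gamma\lambda_1+D\sin^2\theta-2y^\top c(\theta).$$
Let $\alpha=y^\top c(\theta_0)$ and $\beta=y^\top c'(\theta_0)$. The vectors $c(\theta_0)$ and $c'(\theta_0)$ are orthonormal, so $\alpha^2+\beta^2\le n$. The first- and second-order conditions at $\theta_0$ read
$$D\sin2\theta_0=2\beta,\qquad D\cos2\theta_0\ge-\alpha .$$
If $\cos2\theta_0\le0$, these give $D^2\le4\beta^2+\alpha^2\le4n$, a contradiction. Hence $\cos\theta_0>1/\sqrt2$, and
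$$\|v_1-h\cos\theta_0\|_2=\sin\theta_0=\frac{\beta}{D\cos\theta_0}\le\frac{\sqrt{2n}}D<m .$$
Every component of $v_1$ has absolute value at least $m$, so $\operatorname{sign}(h)=\operatorname{sign}(v_1)$. ∎

## Appendix B. Proof of Theorem 12

Since $y^*$ is a sign vector, the two norms in the definition of $d_{\mathcal H}(h,y^*)$ sum to $2n$. Hence $d_{\mathcal H}(h,y^*)\le n/2$. Next, $\ell(z)\ge1-|z|$ for all $z$, and $\sum_{i\in\mathcal L}|h_i|\le c_0\sqrt{n'}$ by the Cauchy–Schwarz inequality. Therefore
$$B(h,\mathcal L)\ge\frac n{n'}\big(n'-c_0\sqrt{n'}\big)+\frac{c_0n}{\sqrt{n'}}=n.\qquad∎$$
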